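\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\FDR}{\mathrm{FDR}_{\mathrm{BH}}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Cov}{\operatorname{Cov}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}[theorem]{Result}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Lower Bounds of Sharp Order for the False Discovery Rate\\ in Two-Sided Gaussian Mean Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
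\citet{GS26} bounded the false discovery rate (FDR) of the Benjamini--Hochberg (BH) procedure for $d$ two-sided Gaussian tests from above and below, in terms of the conditional variances $\tau_i$. When $\tau_i=\tau$ for all $i$, their lower bound decays like $d^{-(1-\tau)}$. We replace this power of $d$ by a logarithm and show that the new order cannot be improved. At a fixed level, and with the proportion of true nulls bounded away from zero, the smallest FDR over all signals and all correlation matrices with $\min_i\tau_i\ge\tau$ has order exactly $1/\{1+(1-\tau)\log d\}$, uniformly in $d$ and $\tau$. We also prove an explicit bound that holds for every correlation matrix and for both $z$- and $t$-tests. Under the global null it says that the FDR at level $\alpha$ is at least $\alpha/(1+1/2+\cdots+1/d)$. This reverses the Benjamini--Yekutieli bound, and for $z$-tests it is asymptotically optimal within the factor $e/(1-\alpha)$.
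\end{abstract}

\section{Introduction}\label{sec:intro}

The procedure of \citet{BH95}, run at level $\alpha$ on $d$ independent tests, has FDR equal to $\pi_0\alpha$, where $\pi_0$ is the proportion of true nulls. Under positive regression dependence the equality becomes an upper bound \citep{BY01,Sarkar02}. For correlated two-sided Gaussian tests the FDR can fall on either side of $\pi_0\alpha$. It can exceed the nominal level \citep{Dobriban26}, even by an unbounded factor \citep{Lei26}. It can also lie below it \citep{FDR07,Zhang26}, so that part of the permitted error goes unused.

\citet[Theorem 3.1]{GS26} limited both departures for a given correlation matrix. Let $\cI_0$ index the true nulls, and let $\tau_i$ be the conditional variance of the $i$th statistic given the others. Put $G_\tau(u)=\bar\Psi_1\{\tau\bar\Psi_1^{-1}(u)\}$, where $\bar\Psi_1$ is the $\chi^2_1$ survival function. For $z$-tests they proved
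\begin{equation}\label{eq:GS}
\frac1d\sum_{i\in\cI_0}G_{\tau_i}\bigl\{d\,G_{\tau_i}^{-1}(\alpha/d)\bigr\}
\;\le\;\FDR\;\le\;
\sum_{i\in\cI_0}G_{\tau_i}\bigl\{G_{\tau_i}^{-1}(\alpha)/d\bigr\}.
\end{equation}
For $t$-tests they gave an upper bound only. \citet{Wei26} has since obtained an upper bound of order $\alpha\log(1/\alpha)$ that is free of $d$ and of the correlations. We know of no improvement of the lower bound. The lower bounds of \citet{Lei26} and \citet{Wei26} concern the \emph{largest} FDR over a class of models, whereas \eqref{eq:GS} holds in every model. For fixed $\alpha$ and $\tau_i=\tau<1$, the left side of \eqref{eq:GS} is $\pi_0d^{-(1-\tau)+o(1)}$. It thus leaves open whether correlation can make BH conservative by a power of $d$. We show in three steps that this cannot happen when $\pi_0$ is bounded away from zero.

First, let $d_0$ and $d_1$ be the numbers of true and false nulls, and let $h_n=\sum_{k\le n}1/k$. For $z$- and $t$-tests with any correlation matrix, we prove
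\[
\FDR\ge\frac{\pi_0\alpha}{d_1+h_{d_0}} .
\]
Under the global null, where the FDR is the size of the test of \citet{Simes86}, this gives $\FDR\ge\alpha/h_d$. The upper bound of \citet{Hommel83} and \citet{BY01} is $\alpha h_d$.

Second, for $z$-tests we allow any number of signals and bring in the conditional variances. Our main result is that, for an absolute constant $c>0$,
\[
\FDR\ge\frac{c\,(\pi_0\alpha)^4}{1+\bar\eta\log d},
\qquad \bar\eta=\frac1{d_0}\sum_{i\in\cI_0}(1-\tau_i).
\]
In terms of $x=(1-\tau)\log d$, the decay $e^{-x}$ in \eqref{eq:GS} becomes $1/(1+x)$.

Third, we construct Gaussian models whose FDR has order $1/(1+x)$. The dependence on $d$ and $\tau$ is therefore exact.

Several tools come from earlier work. We follow a BH-adjusted $p$-value as one statistic varies with its regression residuals held fixed, as \citet{FL22} do for conditional calibration. Lemma~\ref{lem:hazard} is a form of the concavity property of \citet{SZ25} and \citet{GS25}. We use the maximal inequality of \citet{Wei26}, and the size-biasing identity \eqref{eq:palm} is modeled on its proof. Our examples use random loadings, as in \citet{Lei26}, and their analysis resembles that of the random energy model of \citet{Derrida81}.

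Section~\ref{sec:tools} sets up the machinery. Section~\ref{sec:bounds} proves the lower bounds, and Section~\ref{sec:sharp} proves their sharpness. Section~\ref{sec:num} gives a numerical comparison with \eqref{eq:GS}, and Section~\ref{sec:disc} discusses what remains open.

\section{Adjusted $p$-values along regression lines}\label{sec:tools}

\subsection{Setting}

Let $\bs\Sigma=(\rho_{ij})$ be a positive definite correlation matrix with columns $\bs\Sigma_i$, and let $\tau_i=1/(\bs\Sigma^{-1})_{ii}$. We test $H_i:\mu_i=0$ against $\mu_i\ne0$ for $i=1,\dots,d$. We assume $d_0=|\cI_0|\ge1$ and $0<\alpha<1$.

For $z$-tests, $\bs X\sim N_d(\bs\mu,\bs\Sigma)$ and $T_i=X_i$. For $t$-tests, $\bs X\sim N_d(\bs\mu,\sigma^2\bs\Sigma)$ is independent of $V\sim\sigma^2\chi^2_\nu$, and $T_i=X_i/\sqrt V$. In both cases $P_i=p(|T_i|)$, where $p$ is the null survival function of $|T_i|$. Write $\psi=-\log p$ and $\lambda=\psi'$. A null $|T_i|$ has density $\lambda p$, so for $f\ge0$,
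\begin{equation}\label{eq:int}
\int_0^\infty f(x)\lambda(x)\,dx=\E\{f(|T_i|)/P_i\}.
\end{equation}
For $z$-tests, $\lambda=\phi/(1-\Phi)$ is the normal hazard. It is positive and increasing, and $\lambda(x)/x$ is decreasing.

Let $r_i=\#\{j:P_j\le P_i\}$. These ranks are almost surely distinct. The BH-adjusted $p$-value is
\begin{equation}\label{eq:q}
q_i=\min_{j:\,P_j\ge P_i}\frac{dP_j}{r_j}
=\min_{1\le k\le d}\frac dk\max\{P_i,P_{(k)}\},
\qquad\text{so that}\qquad P_i\le q_i\le\min\Bigl\{1,\frac{dP_i}{r_i}\Bigr\}.
\end{equation}
Let $j(i)$ be an index of smallest rank attaining the first minimum. BH rejects $H_i$ exactly when $q_i\le\alpha$. If it makes $R$ rejections, of which $R_0$ are false, then $\FDP=R_0/\max(R,1)$ and $\FDR=\E(\FDP)$.

Fix $i\in\cI_0$ and put $\bs S=\bs S^i=\bs X-X_i\bs\Sigma_i$. For $z$-tests, $\bs S$ is independent of $T_i$. When $T_i=x$, the vector of statistics is
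\[
\bs X(x)=\bs S+x\bs\Sigma_i .
\]
For $t$-tests put also $Q=X_i^2+V$. Then $(\bs S,Q)$ is independent of $T_i$. When $T_i=x$, the statistics are
\[
T_j(x)=S_j\sqrt{(1+x^2)/Q}+\rho_{ij}x .
\]
We call these paths \emph{regression lines}, and write $q_i(x)$ and $P_j(x)$ for values along them.

\subsection{Basic results}

The first lemma says that, on a logarithmic scale, $q_i$ never moves faster than $P_i$.

\begin{lemma}\label{lem:speed}
Along a regression line, $q_i$ is locally Lipschitz, $q_i(0)=1$, and $q_i(x)\to0$ as $|x|\to\infty$. For almost every $x$,
\[
|q_i'(x)|\le q_i(x)\lambda(|x|).
\]
For $z$-tests the right side may be multiplied by $|\rho_{i,j(i)}|$.
\end{lemma}

\begin{proof}
The first three claims follow from \eqref{eq:q}. At each $x$, $q_i$ agrees with one of the finitely many functions $dP_j(x)/k$, namely one with $j=j(i)$. Two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence, almost everywhere,
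\[
|q_i'|=q_i\,\lambda(|T_j|)\,|T_j'|,\qquad j=j(i),\qquad |T_j|\le|x| .
\]
For $z$-tests, $T_j'=\rho_{ij}$ and $\lambda$ is increasing, which gives the claim. For $t$-tests,
\[
|T_j'|=\frac{|\rho_{ij}+xT_j|}{1+x^2}\le\Bigl(\frac{1+T_j^2}{1+x^2}\Bigr)^{1/2}
\]
by the Cauchy--Schwarz inequality. It remains to see that $\lambda(y)\sqrt{1+y^2}$ is increasing. This is the hazard of $\operatorname{arsinh}|T_i|$ at $\operatorname{arsinh}y$. That variable has a log-concave density, proportional to $\cosh^{-\nu}$, so its hazard is increasing.
\end{proof}

The conditional variances enter through the next two lemmas, which concern $z$-tests.

\begin{lemma}\label{lem:corr}
Suppose $1-\tau_i\le\eta$ for all $i$. For every $j$ and all nonnegative weights $(\beta_i)_{i\ne j}$,
\[
\sum_{i\ne j}|\rho_{ij}|\beta_i\le\tfrac12\|\beta\|_\infty+\tfrac32\eta\|\beta\|_1 .
\]
\end{lemma}

\begin{proof}
Let $Y=\sum_{i\ne j}\operatorname{sgn}(\rho_{ij})\beta_iX_i$ have standard deviation $s$. Each $X_i$ is the sum of its regression on $\bs X_{-i}$, which has variance at most $\eta$, and a residual of variance $\tau_i$ that is uncorrelated with $\bs X_{-i}$. Therefore $\Cov(X_j,Y)\le\sqrt\eta\,s$, and $|\Cov(X_i,Y)|\le\beta_i+\sqrt\eta\,s$ for $i\ne j$. The second bound gives $s^2\le\|\beta\|_2^2+\sqrt\eta\,s\|\beta\|_1$, so $s\le\|\beta\|_2+\sqrt\eta\|\beta\|_1$. The sum in the lemma equals $\Cov(X_j,Y)$, and is thus at most $\sqrt\eta\|\beta\|_2+\eta\|\beta\|_1$. Finally,
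$\sqrt\eta\|\beta\|_2\le(\eta\|\beta\|_\infty\|\beta\|_1)^{1/2}\le(\|\beta\|_\infty+\eta\|\beta\|_1)/2$.
\end{proof}

\begin{lemma}\label{lem:hazard}
Let $f$ and $F$ be the conditional density and distribution function of $P_i$ given $\bs X_{-i}$. Then $yf(y)\le F(y)/\tau_i$ for $0<y<1$.
\end{lemma}

\begin{proof}
Given $\bs X_{-i}$, the density of $|X_i|$ is proportional to $e^{-x^2/(2\tau_i)}\cosh(mx)$ for some $m$. The second factor is nondecreasing in $x\ge0$. The hazard is therefore at most its value for $m=0$, which is $\lambda(x/\sqrt{\tau_i})/\sqrt{\tau_i}\le\lambda(x)/\tau_i$. At $y=p(x)$, the ratio $yf(y)/F(y)$ is this hazard divided by $\lambda(x)$.
\end{proof}

We quote one result without proof.

\begin{result}[{\citealp[Theorem 3.1]{Wei26}}]\label{res:wei}
Let $Z_1,\dots,Z_n$ be jointly Gaussian with standard normal marginals, and let $\psi(x)=-\log[2\{1-\Phi(x)\}]$. For every $y>0$,
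\[
\Prb\Bigl[\sup_{v\ge0}\frac{e^v}{n}\sum_{j=1}^n\{\psi(|Z_j|)-v\}_+\ge y\Bigr]\le\frac1y .
\]
\end{result}

\section{Dependence-adaptive lower bounds for the BH FDR}\label{sec:bounds}

\subsection{A bound for every correlation matrix}

Since $q_i$ must pass through every level and can only do so slowly, false rejections cannot be too rare.

\begin{theorem}\label{thm:harmonic}
For two-sided $z$- and $t$-tests, and for all $\bs\mu$ and $\bs\Sigma$,
\[
\E(h_{R_0})\ge\pi_0\alpha
\qquad\text{and}\qquad
\FDR\ge\frac{\pi_0\alpha}{d_1+h_{d_0}} .
\]
In particular, $\FDR\ge\alpha/h_d$ under the global null.
\end{theorem}

\begin{proof}
Let $i\in\cI_0$. On each half of a regression line, $q_i$ passes through all of $(0,\alpha]$. By Lemma~\ref{lem:speed}, for either sign,
\[
\alpha\le\int_0^\infty\I\{q_i(\pm x)\le\alpha\}\,q_i(\pm x)\,\lambda(x)\,dx .
\]
Average over the line and the sign, and use \eqref{eq:int} and \eqref{eq:q}. This gives
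\[
\alpha\le\E\bigl[\I\{q_i\le\alpha\}\,q_i/P_i\bigr]\le d\,\E\bigl[\I\{q_i\le\alpha\}/r_i\bigr].
\]
The reciprocals of $R_0$ distinct ranks add up to at most $h_{R_0}$, so summing over $\cI_0$ proves the first claim. If $R_0\ge1$, then
\[
h_{R_0}/\FDP\le h_{R_0}(R_0+d_1)/R_0\le h_{d_0}+d_1 .
\]
This proves the second claim.
\end{proof}

\begin{remark}
Unlike the upper bound $\alpha h_d$, this lower bound fails for general uniform $p$-values. Let $\alpha\le1/2$. With probability $\alpha/d$, draw all $p$-values uniformly from $(0,\alpha/d]$. Otherwise, draw one uniformly from each of $d$ equal subintervals of $(\alpha/d,1]$, and permute them at random. The marginals are uniform. BH rejects only in the first case, so its FDR is $\alpha/d$.
\end{remark}

\subsection{Adapting to the conditional variances}

From here on we consider $z$-tests. Lemmas~\ref{lem:cross} and~\ref{lem:nodip} concern a family of $n$ statistics, all null, with $1-\tau_i\le\eta$ for every $i$. Ranks and adjusted $p$-values are computed within this family, with $n$ in place of $d$. Fix a level $a\in(0,1)$. On the regression line of coordinate $i$, put
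\[
x^\pm=\min\{x>0:q_i(\pm x)=a/2\}.
\]

\begin{lemma}\label{lem:cross}
Let $\cE$ be an event determined by $|X_1|,\dots,|X_n|$ and increasing in each of them. For each $i$, let $\cG_i$ be a set of residual vectors such that, when $\bs S^i\in\cG_i$,
\[
\bs X(x)\in\cE\quad\text{for all $x\in(0,x^+]$ with $q_i(x)\le a$.}
\]
Put $\omega=n^{-1}\sum_i\Prb(\bs S^i\in\cG_i)$. Then $\Prb(\cE)\ge\omega a/(6+4\eta h_n)$.
\end{lemma}

\begin{proof}
When $\bs S^i\in\cG_i$, Lemma~\ref{lem:speed} gives
\[
\frac a2\le\int_0^\infty\I\{\bs X(x)\in\cE,\ a/2\le q_i\le a\}\,|\rho_{i,j(i)}|\,q_i\,\lambda(x)\,dx .
\]
The integrand is an even function of the data, and $\bs X$ has a symmetric law. Averaging over $\bs S^i$ and $i$, and using \eqref{eq:int} and \eqref{eq:q}, we obtain
\begin{equation}\label{eq:flux}
\frac{\omega a}2\le\E(\I_\cE\,\Gamma),
\qquad
\Gamma=\sum_{i:\,a/2\le q_i\le a}\frac{|\rho_{i,j(i)}|}{r_i}.
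\end{equation}
Since $\Gamma\le h_n$, this settles the case $\eta\ge1/2$. Assume now that $\eta<1/2$.

Call $i$ a \emph{vertex} if $j(i)=i$. For any $i$, the index $j(i)$ is the first vertex with rank at least $r_i$. The ranks thus split into runs, each ending at a vertex, and $q_i$ is constant on each run. Since $q_i$ is nondecreasing in rank, the runs that contribute to $\Gamma$ are consecutive. Let $U$ be the sum of $1/r_j$ over their vertices.

Apply Lemma~\ref{lem:corr} to each contributing run, with $j$ its vertex and $\beta_i=1/r_i$ on its other members. The largest weight is at most $1$ in the first such run. In each later run it is at most the reciprocal rank of the preceding vertex. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma\le U+\tfrac12(1+U)+\tfrac32\eta h_n .
\end{equation}

To bound $U$, fix $i$, condition on $\bs X_{-i}$, and regard $q=q_i$ as a nondecreasing function of $y=P_i$. Where $i$ is a vertex of rank $r$, we have $q=ny/r$ and hence $dy/r=dq/n$. Except at finitely many such $y$, we also have $nP_{(k)}/k>q$ for all $k>r$. Then, for every value $P_i\le y$, BH at level $q$ rejects $H_i$ and its number of rejections $R(q)$ equals $r$. Lowering $P_i$ also preserves $\cE$. Lemma~\ref{lem:hazard} with $\tau_i>1/2$ now gives
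\[
\I_\cE(y)f(y)\le\frac{2n}{qr}\,\I_\cE(y)F(y)
\le\frac{2n}{q}\,\E\Bigl[\frac{\I_\cE\,\I\{q_i\le q\}}{R(q)}\Bigm|\bs X_{-i}\Bigr],
\]
with $0/0=0$. Integrate against $dy/r=dq/n$, take expectations, and sum over $i$. Since $\sum_i\I\{q_i\le q\}=R(q)$, this yields
\[
\E(\I_\cE U)\le2\,\Prb(\cE)\int_{a/2}^a\frac{dq}q=2\log2\cdot\Prb(\cE).
\]
With \eqref{eq:flux} and \eqref{eq:Gamma}, we get $\omega a\le(1+6\log2+3\eta h_n)\Prb(\cE)$, and $1+6\log2<6$.
\end{proof}

Under the global null we may take $a=\alpha$, $\cE=\{R\ge1\}$ and $\omega=1$. This proves the following theorem.

\begin{theorem}\label{thm:global}
For two-sided $z$-tests under the global null, with $\eta=\max_i(1-\tau_i)$,
\[
\FDR\ge\frac{\alpha}{6+4\eta h_d}.
\]
\end{theorem}

\subsection{Arbitrarily many signals}

Signals can dilute a false rejection by moving the BH cutoff to a place where null $p$-values are unusually scarce. We therefore need an event on which the nulls force a rejection and are not scarce at \emph{any} cutoff the signals could select.

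For the null family above, put
\[
u_j=\psi(|X_j|)=-\log P_j,
\qquad
A(v)=\frac{e^v}n\,\#\{j:u_j\ge v\},\quad v\ge0 .
\]
Thus $A(v)$ is the number of $p$-values at most $e^{-v}$, divided by its mean. By \eqref{eq:q},
\begin{equation}\label{eq:qA}
1/q_i=\max_{0\le v\le u_i}A(v).
\end{equation}
In this subsection $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{lemma}\label{lem:nodip}
There is an absolute constant $c_0\in(0,e^{-2})$ with the following property. Let $i$ be uniform on $\{1,\dots,n\}$ and independent of $\bs X$. With probability at least $0.09$, the regression line of $i$ satisfies
\begin{equation}\label{eq:nodip}
A\{v;\bs X(x)\}\ge c_0a^2
\qquad\text{whenever }0<x\le x^+\text{ and }0\le v\le\psi(x)-2 .
\end{equation}
\end{lemma}

\begin{proof}
We follow the deepest shortfall of a smoothed version of $A$ along the line. It can grow because a new cutoff enters the range, or because the count at an old cutoff falls. Step~1 controls the first effect in expectation. Step~3 controls the second by convexity.

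\emph{Step 1: smoothing and size-biasing.}
Let $\kappa(w)=3w^2-2w^3$ on $[0,1]$, with $\kappa=0$ to the left and $\kappa=1$ to the right. Then $\kappa$ is continuously differentiable, $0\le\kappa'\le3/2$, and $m=\int\kappa(w)e^{-w}dw$ lies in $[1/e,1]$. Define
\[
\bar A(v)=\frac{e^v}n\sum_j\kappa(u_j-v)\le A(v),
\qquad
D(v)=\max_{0\le v'\le v}\{-\log\bar A(v')\}\ge0 .
\]
For $v>0$, put $B(v)=-(\log\bar A)'(v)$ if $-\log\bar A(v)=D(v)<\infty$, and $B(v)=0$ otherwise. Then $B\ge0$, and $\bar AB=e^{-D}D'$ almost everywhere on $\{D<\infty\}$. So for every data vector,
\begin{equation}\label{eq:record}
\bar A(0)D(0)+\int_0^\infty\bar A(v)B(v)\,dv\le e^{-D(0)}\{D(0)+1\}\le1 .
\end{equation}

Draw $w$ with density $\kappa(w)e^{-w}/m$, independently of $(i,\bs S^i)$, and put $x(v)=\psi^{-1}(v+w)$. Each $u_j$ is standard exponential and independent of $\bs S^j$. Hence, for every $v\ge0$ and every even function $f\ge0$,
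\begin{equation}\label{eq:palm}
\E f\{\bs X(x(v))\}=m^{-1}\,\E\{\bar A(v;\bs X)f(\bs X)\}.
\end{equation}
Write $\Delta(v)=D\{v;\bs X(x(v))\}$ and $b(v)=B\{v;\bs X(x(v))\}$. By \eqref{eq:record} and \eqref{eq:palm},
\begin{equation}\label{eq:mean}
\E\Bigl\{\Delta(0)+\int_0^\infty b(v)\,dv\Bigr\}\le e .
\end{equation}

\emph{Step 2: a favorable event.}
Write $u_j(x)=\psi(|X_j(x)|)$, which is a convex function of $x$. Consider the conditions
\begin{enumerate}
\item[(i)] $1\le w\le2$ and $x^+\le x^-$;
\item[(ii)] $\Delta(0)+\int_0^\infty b(v)\,dv\le300$;
\item[(iii)] $\sum_j\{u_j(0)-v\}_+\le e^5ne^{-v}$ for all $v\ge0$.
\end{enumerate}
Changing the sign of $\bs S^i$ interchanges $x^+$ and $x^-$. So (i) has probability at least $(e^{-1}-e^{-2})/2>0.11$. Condition (ii) fails with probability less than $0.01$, by \eqref{eq:mean}. The same is true of (iii), by Result~\ref{res:wei} applied to the standardized residuals: we have $S_i=0$, and standardizing the other $S_j$ can only increase $|S_j|$.

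All three conditions therefore hold with probability at least $0.09$. Assume them from now on, and write $\xi=x^+$.

\emph{Step 3: a differential inequality.}
We have
\[
\Delta(v)=\max_{0\le\theta\le1}\bigl[-\log\bar A\{\theta v;\bs X(x(v))\}\bigr].
\]
Coordinate $i$ keeps $\bar A\ge1/n$ here, because $w\ge1$. The function in brackets is continuously differentiable in $(\theta,v)$, since $\kappa'(u_j-\theta v)$ vanishes at the kink of $u_j$. Hence $\Delta$ is locally Lipschitz, and wherever it is differentiable its derivative can be computed at any maximizer.

Fix such a $v>0$ with $x=x(v)<\xi$, and a maximizer $v'=\theta v$. Write $\kappa_j$ and $\kappa_j'$ for the values of $\kappa$ and $\kappa'$ at $u_j(x)-v'$. The derivative of $-\log\bar A$ in its first argument is $\sum_j\kappa_j'/\sum_j\kappa_j-1$. By maximality it is nonpositive if $\theta=0$ and zero if $0<\theta<1$. If $\theta=1$ it equals $b=b(v)$. Since $x'(v)=1/\lambda(x)$, we obtain
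\begin{equation}\label{eq:deriv}
\Delta'\le b+\frac{\sum_j\kappa_j'\{-u_j'(x)\}}{\lambda(x)\sum_j\kappa_j},
\qquad
\sum_j\kappa_j'\le(1+b)\sum_j\kappa_j,
\qquad
\sum_j\kappa_j=ne^{-v'-\Delta}.
\end{equation}

We claim that, for each of the two choices
\[
(M,\ell)=(5,\ x)
\qquad\text{and}\qquad
(M,\ell)=(L,\ \xi-x),\quad L=\log(2/a),
\]
there are numbers $y_j$ such that
\begin{equation}\label{eq:anchor}
-u_j'(x)\le\frac{(y_j-v')_+}{\ell}\ \text{ whenever }\kappa_j'>0,
\qquad
\sum_j(y_j-s)_+\le e^Mne^{-s}\ \text{ for all }s\ge0 .
\end{equation}
Note that $\kappa_j'>0$ implies $v'<u_j(x)<v'+1\le\psi(x)$, and so $|X_j(x)|<x$.

For the first choice take $y_j=u_j(0)$, and use convexity and (iii).

For the second choice take $y_j=\min\{u_j(-\xi),\psi(\xi)\}$. If $y_j=u_j(-\xi)$, convexity gives $-u_j'(x)\le(y_j-v')/(\xi+x)$. Otherwise, convexity of $\psi$ gives
\[
-u_j'(x)\le\lambda(x)\le\frac{\psi(\xi)-\psi(x)}{\xi-x}\le\frac{y_j-v'}{\xi-x}.
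\]
Moreover $q_i(-\xi)\ge a/2$ by (i). So \eqref{eq:qA} shows that $\#\{j:y_j\ge s\}\le e^Lne^{-s}$ for all $s\ge0$. Integrating this bound completes the proof of \eqref{eq:anchor}.

Now insert the bound $(y_j-v')_+\le\Delta+M+(y_j-v'-\Delta-M)_+$ into \eqref{eq:anchor} and \eqref{eq:deriv}. For both choices of $(M,\ell)$ this gives
\begin{equation}\label{eq:ode}
\Delta'\le b+\frac{(1+b)(\Delta+M)+3/2}{\ell\,\lambda(x)}
\le b+\frac{(1+b)(\Delta+M+2)}{\ell\,\lambda(x)} .
\end{equation}

\emph{Step 4: integration.}
Use the second choice while $x\le\xi/3$, and the first while $\xi/3<x<\xi$. Either stage may be empty. Since $dv=\lambda(x)\,dx$, the integral $\int dv/(\ell\lambda)$ is at most $\log(3/2)$ over the early stage and at most $\log3$ over the late stage. Throughout, $\ell\ge\xi/3$ and $\lambda\ge\lambda(0)$, so (ii) gives $\int b\,dv/(\ell\lambda)\le C/\xi$.

Since $P_i(\xi)\le q_i(\xi)=a/2$, we have $\psi(\xi)\ge L\ge\log2$, and so $\xi\ge c\sqrt L$. Hence $\exp\{\int b\,dv/(\ell\lambda)\}\le\gamma$, where $\gamma=1+C/\sqrt L$. Gr\"onwall's inequality applied to \eqref{eq:ode} gives
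\[
\Delta+L+2\le\tfrac32\gamma(L+302)
\]
in the early stage. Applied again in the late stage, it gives
\[
\Delta\le3\gamma\bigl\{(\tfrac32\gamma-1)L+C\bigr\}\le\tfrac32L+C\sqrt L+C\le2L+C .
\]
Thus $A\{v';\bs X(x)\}\ge e^{-2L-C}$ whenever $0<x\le\xi$ and $0\le v'\le\psi(x)-w$. Since $w\le2$, this proves \eqref{eq:nodip}.
\end{proof}

The two lemmas together give the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for two-sided $z$-tests and all $d$, $\bs\mu$, $\bs\Sigma$ and $\alpha$,
\[
\FDR\ge\frac{c\,(\pi_0\alpha)^4}{1+\bar\eta\log d},
\qquad
\bar\eta=\frac1{d_0}\sum_{i\in\cI_0}(1-\tau_i).
\]
The bound remains true if the non-null $p$-values are replaced by arbitrary random variables in $[0,1]$.
\end{theorem}

\begin{proof}
Take as the null family those $i\in\cI_0$ with $1-\tau_i\le2\bar\eta$. Its size $n$ is at least $d_0/2$. Discarding the other coordinates can only increase conditional variances, so we may take $\eta=2\bar\eta$. Put $a=n\alpha/d\ge\pi_0\alpha/2$ and
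\[
\cE=\bigl\{\text{for some }v_0\ge0:\ A(v_0)\ge1/a\ \text{ and }\ A(v)\ge c_0a^2\text{ on }[0,v_0]\bigr\}.
\]
This event is increasing in each $|X_j|$.

Let $\cG_i$ be the set of residuals for which \eqref{eq:nodip} holds. Suppose that $\bs S^i\in\cG_i$, $0<x\le x^+$ and $q_i(x)\le a$. By \eqref{eq:qA}, some $v_0\le\psi(x)$ has $A(v_0)\ge1/a$. For $v\le\psi(x)-2$ we have \eqref{eq:nodip}. For $\psi(x)-2<v\le v_0$, monotonicity of the count gives $A(v)\ge e^{-2}A(v_0)\ge c_0a^2$. So $\bs X(x)\in\cE$, and Lemmas~\ref{lem:cross} and~\ref{lem:nodip} yield
\[
\Prb(\cE)\ge\frac{0.09\,a}{6+8\bar\eta h_n}.
\]

Now run BH on all $d$ tests, and suppose that $\cE$ occurs. Let $k$ be the number of members of the family with $P_j\le e^{-v_0}$. Then $e^{-v_0}\le ka/n=k\alpha/d$, so $R\ge k\ge1$. The BH cutoff $R\alpha/d$ therefore equals $e^{-v}$ for some $v\in[0,v_0]$, whatever the other $p$-values are. Consequently
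\[
\FDP\ge\frac{ne^{-v}A(v)}R=aA(v)\ge c_0a^3 .
\]
Multiplying by $\Prb(\cE)$ and using $h_n\le1+\log d$ proves the theorem.
\end{proof}

\begin{remark}
Since $\bar\eta\le1$, the bound stays of order at least $1/\log d$ even when $\bs\Sigma$ is nearly singular. The lower bound in \eqref{eq:GS} is exact under independence. It can exceed ours when $\bar\eta\log d$ is moderate or $\pi_0\alpha$ is very small, and the larger of the two may always be used. For fixed $\alpha$, $\pi_0$ and common $\tau<1$, Theorem~\ref{thm:main} improves on it by the factor $d^{1-\tau-o(1)}$.
\end{remark}

\section{Sharpness of the bounds}\label{sec:sharp}

Fix $\alpha$. Let $\mathcal M(d,d_0,\eta)$ be the infimum of $\FDR$ for two-sided $z$-tests, over all $\bs\mu$ with exactly $d_0$ zero entries and all $\bs\Sigma$ with $\max_i(1-\tau_i)\le\eta$.

The construction below has many independent blocks, each with one factor. The loadings are spread out, so that a large factor inflates the null counts a little at many cutoffs and not much at any single one.

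\begin{theorem}\label{thm:sharp}
Along any sequence with $\eta\in(0,1]$ and $\eta\log d\to\infty$,
\[
\mathcal M(d,d_0,\eta)\le\Bigl\{\frac e{1-\alpha}+o(1)\Bigr\}\frac{\pi_0\alpha}{\eta\log d}.
\]
\end{theorem}

\begin{proof}
Fix a small $\epsilon>0$. Implied constants may depend on $\alpha$ and $\epsilon$. Put
\[
\bar\varrho=(1-\epsilon)\sqrt\eta,\qquad
s^2=1-(1-\epsilon)^2,\qquad
g=(1-2\epsilon)\bar\varrho\sqrt{(2/e)\log d},\qquad
N=\lceil e^{g^2/2}\rceil .
\]
Then $g\to\infty$. Independently for each $j$, draw a label $l_j$ uniformly from $\{1,\dots,N\}$ and a loading $\varrho_j$ with density $2/\varrho$ on $[\bar\varrho e^{-1/2},\bar\varrho]$. Call these draws the design. Set
\[
X_j=\varrho_jW_{l_j}+(1-\varrho_j^2)^{1/2}Z_j,
\]
where all $W_l$ and $Z_j$ are independent standard normal variables. For each design this is a centered Gaussian model with $\tau_j\ge1-\varrho_j^2\ge1-\eta$. We bound $\Prb(R\ge1)$ with the design averaged out.

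Let $f_x$ be the density of $\pm\varrho_1x+(1-\varrho_1^2)^{1/2}Z_1$, with an independent fair sign. Given $\bs W$, the $|X_j|$ are independent and identically distributed. By symmetry of the bivariate normal density, their common density is $2\phi(x)K(x)$, where
\[
K(x)=\frac1N\sum_{l=1}^N\frac{f_x(W_l)}{\phi(W_l)} .
\]

Each $f_x$ is a mixture of normal densities with variances in $[s^2,1]$. We claim that
\begin{equation}\label{eq:flat}
\sup_{x\ge0}f_x(y)\le\{1+o(1)\}/|y|\qquad\text{as }|y|\to\infty,
\end{equation}
uniformly in $\eta$. By symmetry take $y>0$. Components whose means are farther than $\sqrt y$ from $y$ contribute $O(e^{-y/2})$. The remaining means $z$ have mixing density at most $1/z=\{1+o(1)\}/y$, and their variances agree up to a factor $1+o(1)$. Integrating over $z$ proves \eqref{eq:flat}.

\emph{Moderate factors.}
Let $g_0^2=g^2-12\log g$, and let $K_0$ be the part of $K$ coming from factors with $|W_l|\le g_0$. Then $\E K_0(x)\le1$. The Fourier transform of $f_x$ is bounded by $e^{-s^2\zeta^2/2}$, so
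\[
\sup_x|K_0(x)-\E K_0(x)|\le\int e^{-s^2\zeta^2/2}\,|J(\zeta)-\E J(\zeta)|\,d\zeta,
\qquad
J(\zeta)=\frac1N\sum_{l:\,|W_l|\le g_0}\frac{e^{\mathrm i\zeta W_l}}{\phi(W_l)} .
\]
The variance of $J(\zeta)$ is at most $2g_0/\{N\phi(g_0)\}=O(g^{-5})$. Hence $\sup K_0\le1+\epsilon$ except with probability $O(g^{-5})$.

\emph{Large factors.}
By \eqref{eq:flat}, for large $g$,
\[
K-K_0\le(1+\epsilon)\sum_lY_l,\qquad Y_l=\frac{\I\{|W_l|>g_0\}}{N|W_l|\phi(W_l)} .
\]
Each nonzero $Y_l$ is at least $g^{-7}$. The inequality $1-\Phi(z)\le\phi(z)/z$ gives
\[
N\,\Prb(Y_l>y)\le\frac2{yg_0^2}\qquad\text{for all }y>0 .
\]
So the probability that two of the $Y_l$ exceed $g^{-1/2}$ is $O(g^{-3})$. The sum of those not exceeding $g^{-1/2}$ has mean $O(g^{-2}\log g)$ and variance $O(g^{-5/2})$. It therefore exceeds $\epsilon$ with probability $o(g^{-2})$.

Outside these exceptional events, $\sup K\le(1+\epsilon)(1+\epsilon+\max_lY_l)$. It follows that
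\begin{equation}\label{eq:supK}
\Prb\Bigl(\sup K>\frac{1-\epsilon}\alpha\Bigr)\le\frac{2+o(1)}{y_\epsilon g^2},
\qquad
y_\epsilon=\frac{1-\epsilon}{(1+\epsilon)\alpha}-1-\epsilon,
\end{equation}
where $y_\epsilon>0$ for small $\epsilon$.

\emph{Rejections.}
Let $t=(1-\epsilon)\sqrt{2\log d}$ and $k_0=dp(t)/\alpha$. Then $k_0\ge d^\epsilon$ for large $d$. Suppose that $\sup K\le(1-\epsilon)/\alpha$. Given $\bs W$, the count $\#\{j:P_j\le k\alpha/d\}$ is binomial with mean at most $(1-\epsilon)k$, so it reaches $k$ with probability at most $e^{-\epsilon^2k/2}$. The sum of these probabilities over $k>k_0$ is $o(g^{-2})$.

For the remaining ranks, put $K^*=\sup_{x\ge t}K(x)$. On $[0,p(t)]$, the conditional distribution function of $P_j$ at $u$ is at most $K^*u$. By the inequality of \citet{Simes86} for independent $p$-values, the conditional probability that $P_{(k)}\le k\alpha/d$ for some $k\le k_0$ is at most $\alpha K^*$.

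We have $\max_l|W_l|\le g+1$ except with probability $O(e^{-g})$. For $x\ge t$, all means in the mixture $f_x$ have absolute value at least $(1+\epsilon)g$. Therefore
\[
\E\bigl[K^*\,\I\{\max_l|W_l|\le g+1\}\bigr]\le2(g+1)\,\phi(\epsilon g-1)/s=o(g^{-2}).
\]
Together with \eqref{eq:supK}, these estimates give $\Prb(R\ge1)\le\{2+o(1)\}/(y_\epsilon g^2)$.

\emph{Conclusion.}
By exchangeability, the expected share of the rejections that falls on the first $d_0$ coordinates is $\pi_0\Prb(R\ge1)$. Fix a design for which this expectation is at most its average over designs. Give the last $d-d_0$ coordinates a common nonzero mean that tends to zero. The BH rejection set is almost surely locally constant in the data, so the FDR converges to that expected share. Hence
\[
\mathcal M(d,d_0,\eta)\le\frac{\{2+o(1)\}\pi_0}{y_\epsilon g^2}
=\frac{\{e+o(1)\}\pi_0}{y_\epsilon(1-\epsilon)^2(1-2\epsilon)^2\,\eta\log d}.
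\]
Finally, $y_\epsilon\to(1-\alpha)/\alpha$ as $\epsilon\to0$.
\end{proof}

\begin{corollary}\label{cor:order}
Fix $\alpha\in(0,1)$ and $\pi\in(0,1]$. There are positive constants $c_1$ and $c_2$, depending only on $\alpha$ and $\pi$, such that
\[
\frac{c_1}{1+\eta\log d}\le\mathcal M(d,d_0,\eta)\le\frac{c_2}{1+\eta\log d}
\]
for all $d\ge1$, $\pi d\le d_0\le d$ and $\eta\in[0,1]$. Under the global null with unrestricted correlations, as $d\to\infty$,
\[
1-o(1)\le\frac{\log d}{\alpha}\,\mathcal M(d,d,1)\le\frac e{1-\alpha}+o(1).
\]
\end{corollary}

\begin{proof}
The lower bounds follow from Theorems~\ref{thm:main} and~\ref{thm:harmonic}. Theorem~\ref{thm:sharp} gives the upper bounds once $\eta\log d$ exceeds a constant depending on $\alpha$. Below that constant, take independent statistics, whose FDR is $\pi_0\alpha$.
\end{proof}

\section{Numerical comparison}\label{sec:num}

Table~\ref{tab} evaluates the lower bounds of \eqref{eq:GS} and Theorem~\ref{thm:harmonic} under the global null. With $\tau=0.5$, the new bound is already the larger at $d=100$, and it is about sixty times larger at $d=10^6$. It uses no information about $\bs\Sigma$ and applies unchanged to $t$-tests.

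\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Lower bound & $d=10^2$ & $d=10^4$ & $d=10^6$\\
\midrule
\eqref{eq:GS} with $\tau_i=0.5$ & $5.5\times10^{-3}$ & $5.6\times10^{-4}$ & $5.7\times10^{-5}$\\
\eqref{eq:GS} with $\tau_i=0.2$ & $1.3\times10^{-3}$ & $3.4\times10^{-5}$ & $8.5\times10^{-7}$\\
Theorem~\ref{thm:harmonic}, any $\bs\Sigma$ & $9.6\times10^{-3}$ & $5.1\times10^{-3}$ & $3.5\times10^{-3}$\\
\bottomrule
\end{tabular}
\caption{Lower bounds on the FDR under the global null at $\alpha=0.05$.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

At a fixed level and a fixed proportion of true nulls, Gaussian dependence can make BH conservative by a factor of order $1+(1-\tau)\log d$, and by no more. The conditional variances used by \citet{GS26} thus determine the order of the smallest possible FDR, and they enter it through the product $(1-\tau)\log d$.

Three questions remain. First, Theorem~\ref{thm:main} is sharp in $d$ and $\tau$ only. Its constant is too small for numerical use, and we do not claim that the fourth power of $\pi_0\alpha$ is optimal. Second, under the global null the leading constant is located only between $1$ and $e/(1-\alpha)$. Third, for $t$-tests Theorem~\ref{thm:harmonic} gives a floor of order $1/\log d$ only when there are $O(\log d)$ signals. Extending Theorem~\ref{thm:main} to $t$-tests would require a substitute for the convexity used in Lemma~\ref{lem:nodip}.

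\end{document}
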